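# Weighted-mean trimming in growing and infinite dimension: a criterion for the law of large numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strong law of large numbers for weighted-mean trimmed regions is extended to unbounded weight densities and to data whose dimension grows with the sample size or is infinite. Under integrability conditions on the one-dimensional projections of the data, a necessary and sufficient condition is obtained. The regions are consistent in the Hausdorff metric if and only if $\sum_j w_j^2\|X\|_{[j]}^2\to0$, where the weights and the norms of the centered observations are both arranged decreasingly. There is a version in probability and an almost sure version, each uniform in the trimming parameter. For observations of length about $\sqrt d$ the criterion becomes $d\sum_jw_j^2\to0$. An example shows that the polynomial margin in the integrability condition cannot be removed.

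**Keywords:** Central regions, L-statistics, Hausdorff metric, high dimension, effective sample size, law of large numbers.

## 1 Introduction

Dyckerhoff and Mosler (2011) describe a cloud of data $x_1,\dots,x_n$ by the convex sets

$$\operatorname{conv}\Big\{\sum_{j=1}^n w_jx_{\sigma(j)}\ \Big|\ \sigma\text{ a permutation}\Big\},\tag{1}$$

called weighted-mean trimmed (WMT) regions. The weights are the increments of a convex generating function $r_{n,\alpha}$, where $\alpha$ is a trimming parameter. Their Theorem 2 is a strong law of large numbers for these regions. It assumes a fixed distribution with finite mean in a fixed space $\mathbb R^d$, and convergent generating functions with uniformly bounded derivatives. Population regions are studied further in Dyckerhoff and Mosler (2012), uniformity in $\alpha$ in Dyckerhoff (2016), and concentration of zonoid regions in Molchanov and Turin (2021).

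In fixed dimension one may argue one direction at a time. The problem is then one about L-statistics, for which unbounded weights are treated by van Zwet (1980), Mason (1982) and Norvaiša (1994). This reduction fails when the dimension is unbounded. Sufficient conditions can then be derived from bounds on max-sliced Wasserstein distances. Boedihardjo (2024) has dimension-free bounds of order one, which apply to bounded derivatives, and bounds of higher order for bounded data. Bartl and Mendelson (2022) have bounds of order two for isotropic data with four moments, which apply to square integrable derivatives; see also Bartl and Mendelson (2026). These bounds use the weights only through a norm of $r'_{n,\alpha}$. They do not determine when a given region is consistent.

This paper determines when it is, provided the one-dimensional projections are uniformly integrable and satisfy a tail condition matched to the weights (**A1** to **A3** below). The regions are consistent if and only if

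$$\sum_{j=1}^n w_j^2\,\|X\|_{[j]}^2\longrightarrow0 .$$

The distribution, the dimension and the weights may all change with $n$. For bounded derivatives the tail condition is void, so the theorem of Dyckerhoff and Mosler is a special case.

As an illustration take $r(t)=1-(1-t)^\alpha$, and let the projections have bounded moments of some order above $1/\alpha$. For observations of length about $\sqrt d$, the strong law holds exactly when $d=o(n)$ if $\alpha>1/2$, when $d=o(n/\log n)$ if $\alpha=1/2$, and when $d=o(n^{2\alpha})$ if $\alpha<1/2$. For a single i.i.d. sequence in Hilbert space it holds exactly when $E\|X\|^{1/\alpha}<\infty$.

Plan of the paper: Section 2 sets out the model and the assumptions. Section 3 proves a dimension-free inequality for the ordered projections of a sample. The law of large numbers follows in Section 4. Section 5 treats special cases and the sharpness of the tail condition, and Section 6 concludes. Two proofs by standard methods are given in the Appendix.

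Notation: $\mathbb H$ is a separable real Hilbert space with inner product $p'x$. The spaces $\mathbb R^d$ are viewed as subspaces of $\ell^2$. A *direction* is a unit vector. The $j$-th largest of $y_1,\dots,y_n$ is $y_{[j]}$. Likewise $\|X\|_{[j]}$ and $|p'X|_{[j]}$ denote the $j$-th largest of the $\|X_i\|$ and of the $|p'X_i|$. Monotonicity is meant in the weak sense.

## 2 Trimmed regions in arbitrary dimension

Let $Z_1,Z_2,\dots$ be i.i.d. random elements and let $f_n$ be measurable maps into $\mathbb H$. The $n$-th sample consists of $X_i^{(n)}=f_n(Z_i)$, $i\le n$, and $X^{(n)}$ denotes a generic observation. This covers a single i.i.d. sequence, a growing number of recorded coordinates, and a fresh sample for each $n$. Throughout, $E\|X^{(n)}\|<\infty$. Since the regions are translation equivariant, we also assume $EX^{(n)}=0$. The superscript is mostly omitted.

For $\alpha$ in a nonempty set $I_n$, let $r_{n,\alpha}$ be continuous, increasing and convex on $[0,1]$, with $r_{n,\alpha}(0)=0$ and $r_{n,\alpha}(1)=1$. Put

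$$g_{n,\alpha}(u)=r'_{n,\alpha}(1-u),\qquad w_j=w_{n,j,\alpha}=\int_{(j-1)/n}^{j/n}g_{n,\alpha}(u)\,du .$$

Thus $g_{n,\alpha}$ is a decreasing probability density and $w_1\ge\dots\ge w_n$. This numbering is the reverse of that in Dyckerhoff and Mosler (2011).

Let $\mu,\nu$ be laws on $\mathbb R$ with finite means $\bar\mu,\bar\nu$, and let $\mu^\downarrow(u)$ be the $(1-u)$-quantile of $\mu$. For decreasing integrable $g\ge0$ define

$$\rho_g(\mu)=\int_0^1\mu^\downarrow(u)g(u)\,du,\qquad \Delta(\mu,\nu)=\sup_{t\in\mathbb R}\Big|\int(y-t)_+\,(\mu-\nu)(dy)\Big| .$$

The following facts are standard.

**Proposition 1 (Weighted means).**

*(i) $\rho_g$ is concave under mixtures of laws, and $\rho_g(\mu)\ge\bar\mu\int_0^1g$.*

*(ii) If $g\le T$, then $|\rho_g(\mu)-\rho_g(\nu)|\le T\Delta(\mu,\nu)$. In particular $|\bar\mu-\bar\nu|\le\Delta(\mu,\nu)$.*

**Proof:** For $0<v\le1$ one has (Rockafellar and Uryasev, 2002)

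$$G_\mu(v):=\int_0^v\mu^\downarrow(u)\,du=\inf_t\Big(vt+\int(y-t)_+\,\mu(dy)\Big).\tag{2}$$

So $G_\mu(v)$ is concave in $\mu$, it is at least $v\bar\mu$, and $|G_\mu-G_\nu|\le\Delta(\mu,\nu)$. Write $g(u)=\lambda([u,1])$ a.e., where $\lambda$ is a measure on $(0,1]$ of mass $g(0+)$. By Fubini's theorem $\rho_g(\mu)=\int G_\mu\,d\lambda$ and $\int v\,\lambda(dv)=\int_0^1 g$. Both assertions follow. □

Let $\mu_p$ be the law of $p'X$ and $\hat\mu_p$ the empirical law of $p'X_1,\dots,p'X_n$. The tails of the projections are measured by

$$Q_n(u)=\min\{t\ge0\mid P(|p'X^{(n)}|>t)\le u\text{ for all directions }p\},\qquad 0<u\le1.$$

We shall use three assumptions.

- **A1** (Uniform integrability) $\theta(M):=\sup_n\sup_{\|p\|=1}E(|p'X^{(n)}|-M)_+\to0$ as $M\to\infty$.
- **A2** (Tails and large weights) For some $\delta\in(0,1]$ one has $\lim_{T\to\infty}\limsup_n\tau_n(T)=0$, where
$$\tau_n(T)=\sup_{\alpha\in I_n}\int_0^1Q_n(u^{1+\delta})\,(g_{n,\alpha}(u)-T)_+\,du .$$
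- **A3** (For the strong law) Either $f_n$ does not depend on $n$, or $\sup_n\sup_{\|p\|=1}E|p'X^{(n)}|^q<\infty$ for some $q>1$.

Clearly **A3** implies **A1**. Assumption **A2** holds in each of the following cases.

(a) The densities $g_{n,\alpha}$ are uniformly bounded.

(b) The projections are bounded in $L^q$ and the densities are bounded in $L^s$, where $1/q+1/s<1$. Indeed $Q_n(u)\le Cu^{-1/q}$, and $(g_{n,\alpha}(u)-T)_+=0$ for $u\ge1/T$ because $g_{n,\alpha}(u)\le1/u$. Now apply Hölder's inequality, with $\delta$ small.

(c) There is only one density $g$, and $Q_n\le Q$ with $\int_0^1Q(u^{1+\delta})g(u)\,du<\infty$. This follows by dominated convergence.

We often split $g=g_{n,\alpha}$ into $g\wedge T$ and $g^T=(g-T)_+$. The $(1-u)$-quantiles of $p'X$ and $|p'X|$ are at most $Q_n(u^{1+\delta})$. Hence Proposition 1(i) gives, for every direction $p$,

$$0\le\rho_{g^T}(\mu_p)\le\tau_n(T),\qquad E|p'X|\int_0^1g^T\le\tau_n(T).\tag{3}$$

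Under **A1** and **A2** there is therefore a constant $K$ such that

$$0\le\rho_g(\mu_p)\le K\quad\text{for all large }n,\text{ all }\alpha\in I_n\text{ and all directions }p.\tag{4}$$

By (2), the map $p\mapsto\rho_g(\mu_p)$ is sublinear. For large $n$ it is thus the support function of a closed bounded convex set.

**Definition 1 (Regions and their distance).** *The population region $\mathrm D_{n,\alpha}$ has the support function $p\mapsto\rho_{g_{n,\alpha}}(\mu_p)$. The sample region $\hat{\mathrm D}_{n,\alpha}$ is given by (1) and has the support function $p\mapsto\rho_{g_{n,\alpha}}(\hat\mu_p)$. With $d_H$ the Hausdorff metric, put*

$$\Lambda_n=\sup_{\alpha\in I_n}d_H(\hat{\mathrm D}_{n,\alpha},\mathrm D_{n,\alpha})=\sup_{\alpha\in I_n}\sup_{\|p\|=1}\big|\rho_{g_{n,\alpha}}(\hat\mu_p)-\rho_{g_{n,\alpha}}(\mu_p)\big| .$$

The set $I_n$ may consist of a single point. All results below therefore apply to an individual region as well.

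## 3 Ordered projections of a sample

In this section $n$ and $\delta\in(0,1]$ are fixed, and **A1** to **A3** are not needed. Put

$$\ell=\lceil6/\delta\rceil,\qquad b_m=Q_n\big((m/n)^{1+\delta}\big),\quad m=1,\dots,n.$$

We first control the directions spanned by few observations, and then approximate an arbitrary direction by these. Reduction to sparse combinations of the observations is a known strategy in covariance estimation; see Mendelson and Paouris (2014) and especially Tikhomirov (2018). Here the first step uses sample compression (Floyd and Warmuth, 1995). The second uses the orthogonal greedy algorithm (see DeVore and Temlyakov, 1996).

**Proposition 2 (Sparse directions).** *With probability at least $1-n^{-2}$ the following holds for all $m\le n$. If $\|p\|\le1$ and $p$ lies in the span of at most $m$ observations, then $|p'X_i|>b_m$ for at most $(\ell+2)m$ indices $i$.*

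**Proof:** Suppose the assertion fails for $m$ and $p$. Then $p\in F_A=\operatorname{span}\{X_i\mid i\in A\}$ for a set $A$ of $m$ indices, and $J=\{i\mid |p'X_i|>b_m\}$ has more than $(\ell+2)m$ elements. Let $s_i$ be the sign of $p'X_i$ and put $\beta=\min_{i\in J}|p'X_i|>b_m$. The polyhedron

$$\{z\in F_A\mid s_iz'X_i\ge1\text{ for all }i\in J\}$$

contains $p/\beta$. So its point $z^*$ of least norm satisfies $0<\|z^*\|\le1/\beta$. The direction $\hat p=z^*/\|z^*\|$ has $|\hat p'X_i|\ge\beta>b_m$ for all $i\in J$.

By the Kuhn–Tucker conditions, $z^*$ is a nonnegative combination of the projections onto $F_A$ of those $s_iX_i$ whose constraints are active. By Carathéodory's theorem for cones, at most $m$ of them are needed. Hence there is a set $B\subset J$ of $m$ indices such that $z^*$ remains the point of least norm when only the constraints in $B$ are kept. Thus $\hat p$ is determined by the triple $(A,B,(s_i)_{i\in B})$ and the observations indexed by $A\cup B$. At least $\ell m$ other observations satisfy $|\hat p'X_i|>b_m$.

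There are at most $\binom nm^22^m\le(2e^2n^2/m^2)^m$ triples. Fix one and condition on the observations indexed by $A\cup B$. If the constraints are feasible, $\hat p$ is now a fixed direction. The probability of at least $\ell m$ further exceedances is at most

$$\binom n{\ell m}\Big(\frac mn\Big)^{(1+\delta)\ell m}\le\Big[\frac e\ell\Big(\frac mn\Big)^\delta\Big]^{\ell m}\le\Big[\Big(\frac e6\Big)^6\Big(\frac mn\Big)^6\Big]^m .$$

Since $2e^8/6^6<1/4$, the total probability of failure is at most $\sum_{m\ge1}4^{-m}(m/n)^2<n^{-2}$. □

**Theorem 1 (Ordered projections).** *With probability at least $1-n^{-2}$, for all directions $p$ and all $a_1\ge\dots\ge a_n\ge0$,*

$$\sum_{j=1}^na_j|p'X|_{[j]}\le\frac{20}\delta\Big(\sum_{j=1}^na_j^2\|X\|_{[j]}^2\Big)^{1/2}+\frac{10}\delta\sum_{j=1}^na_jQ_n\big((j/n)^{1+\delta}\big).$$

**Proof:** We work on the event of Proposition 2 and may assume that some $X_i\ne0$. Fix $p$ and put $F_0=\{0\}$. Given a subspace $F_m$, let $p_m$ be the orthogonal projection of $p$ onto it, and let

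$$c_m=\max_{i:\,X_i\ne0}\frac{|(p-p_m)'X_i|}{\|X_i\|}.$$

Let $F_{m+1}$ be spanned by $F_m$ and a maximizing observation. Then $\|p-p_{m+1}\|^2\le\|p-p_m\|^2-c_m^2$, and hence

$$\sum_{m\ge0}c_m^2\le1.\tag{5}$$

For all $i$ we have $|p'X_i|\le c_m\|X_i\|+|p_m'X_i|$. Let $1\le m\le n$. Fewer than $m$ observations have a norm above $\|X\|_{[m]}$. By Proposition 2, at most $(\ell+2)m$ observations have $|p_m'X_i|>b_m$. With $L=\ell+3\le10/\delta$ it follows that

$$|p'X|_{[Lm]}\le c_m\|X\|_{[m]}+b_m\qquad\text{whenever }Lm\le n .$$

Group the indices $j$ into the blocks $Lm\le j<L(m+1)$. For $m\ge1$ use the last bound and $a_j\le a_m$. For $m=0$ bound each term by $a_1\|X\|_{[1]}$. This gives

$$\sum_{j=1}^na_j|p'X|_{[j]}\le La_1\|X\|_{[1]}+L\sum_{m=1}^nc_ma_m\|X\|_{[m]}+L\sum_{m=1}^na_mb_m .$$

The Cauchy–Schwarz inequality and (5) complete the proof. □

## 4 Law of large numbers

The criterion and its proof involve the random variables

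$$S_n=\sup_{\alpha\in I_n}\Big(\sum_{j=1}^nw_{n,j,\alpha}^2\|X\|_{[j]}^2\Big)^{1/2},\qquad V_n=\frac1n\Big(\sum_{i=1}^n\|X_i\|^2\Big)^{1/2},\qquad\Delta_n=\sup_{\|p\|=1}\Delta(\hat\mu_p,\mu_p).$$

Chebyshev's sum inequality and $\sum_jw_j^2\ge1/n$ yield, for every $\alpha$,

$$S_n^2\ge\Big(\sum_jw_j^2\Big)\frac1n\sum_i\|X_i\|^2\ge V_n^2.\tag{6}$$

By Proposition 1(ii), $\Delta_n$ controls the bounded part of the weights. The next proposition is proved in the Appendix by symmetrization and contraction.

**Proposition 3 (Bounded weights).** *Under **A1**, if $V_n\to0$ in probability, then $\Delta_n\to0$ in probability. Under **A3**, if $V_n\to0$ a.s., then $\Delta_n\to0$ a.s.*

Conversely, consistency of even a single region forces $V_n\to0$. To see this we let a small random subsample choose the direction. The other observations then behave as they would in a fixed direction.

**Proposition 4 (Lower bound).** *Assume **A1** and **A2**. For each $\varepsilon>0$ there are $\eta>0$ and $n_0$ such that, for every set $\mathcal N$ of integers $\ge n_0$,*

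$$P(\Lambda_n\ge\eta\text{ for some }n\in\mathcal N)\ge\frac\eta{400}\,P(V_n>\varepsilon\text{ for some }n\in\mathcal N).$$

**Proof:** With $K$ from (4), choose $\eta\in(0,1/4]$ such that $\varepsilon\sqrt\eta/2\ge(2K+2)\eta$. For each $n$ fix one density $g=g_{n,\alpha}$.

*Step 1.* Let $p$ be a fixed direction and let $\hat\nu$ be the empirical law of $k\ge n/2$ independent copies of $p'X$. By Proposition 1, (3) and $EX=0$,

$$\rho_g(\hat\nu)\ge\rho_g(\mu_p)-\tau_n(T)-(T+1)\Delta(\hat\nu,\mu_p).$$

If $\hat F$ and $F$ are the two distribution functions, then

$$E\Delta(\hat\nu,\mu_p)\le\int E|\hat F(t)-F(t)|\,dt\le Mk^{-1/2}+2\theta(M)\qquad\text{for all }M>0.$$

Choose first $T$, then $M$, then $n_0$. Markov's inequality shows that for $n\ge n_0$, and all such $p$ and $k$,

$$P\big(\rho_g(\hat\nu)\ge\rho_g(\mu_p)-\eta\big)\ge1/2.\tag{7}$$

*Step 2.* Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $\eta$, independent of $Z=(Z_i)_{i\ge1}$. Put

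$$Y_n=\frac1n\sum_{i\le n}\xi_iX_i,\qquad m_n=\sum_{i\le n}\xi_i,\qquad A_n=\{\|Y_n\|\ge\varepsilon\sqrt\eta/2,\ m_n\le2\eta n\}.$$

Condition on $Z$. The centered vector $W=Y_n-E(Y_n\mid Z)$ has second moment $\sigma^2=\eta(1-\eta)V_n^2$. Expanding the fourth power gives

$$E(\|W\|^4\mid Z)\le3\sigma^4+\sigma^2V_n^2\le3\sigma^4/\eta .$$

Therefore $E(\|Y_n\|^4\mid Z)\le(24/\eta)\,E(\|Y_n\|^2\mid Z)^2$. By the Paley–Zygmund inequality, $\|Y_n\|^2\ge\sigma^2/2\ge\eta V_n^2/4$ with conditional probability at least $\eta/96$.

Also $P(m_n>2\eta n)\to0$. After enlarging $n_0$ we thus have $P(A_n\mid Z)\ge\eta/200$ on $\{V_n>\varepsilon\}$. Consequently

$$P\Big(\bigcup_{n\in\mathcal N}A_n\Big)\ge\frac\eta{200}\,P(V_n>\varepsilon\text{ for some }n\in\mathcal N).\tag{8}$$

*Step 3.* Condition instead on all $\xi_i$ and on those $Z_i$ with $\xi_i=1$. This determines every $A_n$ and $Y_n$, and the other $Z_i$ remain i.i.d. with their original law. Suppose that some $A_n$ with $n\in\mathcal N$ occurs. Take the first such $n$ and put $p=Y_n/\|Y_n\|$.

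The law $\hat\mu_p$ is a mixture of the empirical law of the $m_n$ selected projections and the empirical law $\hat\nu$ of the other $n-m_n\ge n/2$. Proposition 1(i) yields

$$\rho_g(\hat\mu_p)\ge\|Y_n\|+(1-m_n/n)\,\rho_g(\hat\nu).$$

By (7) and (4), with conditional probability at least $1/2$,

$$\Lambda_n\ge\rho_g(\hat\mu_p)-\rho_g(\mu_p)\ge\varepsilon\sqrt\eta/2-2\eta K-\eta\ge\eta .$$

Together with (8) this proves the proposition. □

These results combine into the main theorem.

**Theorem 2 (Law of large numbers).**

*(i) Under **A1** and **A2**, $\Lambda_n\to0$ in probability if and only if $S_n\to0$ in probability.*

*(ii) Under **A2** and **A3**, $\Lambda_n\to0$ almost surely if and only if $S_n\to0$ almost surely.*

**Proof:** Convergence is meant in probability for (i) and almost surely for (ii). Fix $T\ge2$. For $g=g_{n,\alpha}$ put $v_j=\int_{(j-1)/n}^{j/n}g^T$. These numbers decrease in $j$ and satisfy $v_j\le w_j\le v_j+T/n$.

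*Sufficiency.* Let $S_n\to0$. Then $\Delta_n\to0$ by (6) and Proposition 3. By the rearrangement inequality and the monotonicity of $Q_n$,

$$|\rho_{g^T}(\hat\mu_p)|\le\sum_jv_j|p'X|_{[j]},\qquad\sum_jv_jQ_n\big((j/n)^{1+\delta}\big)\le\tau_n(T).$$

Apply Proposition 1(ii) to $g\wedge T$, and apply (3) and Theorem 1 to $g^T$. Outside an event of probability at most $n^{-2}$ we obtain

$$\Lambda_n\le T\Delta_n+\frac{20}\delta S_n+\frac{11}\delta\tau_n(T).$$

Almost surely only finitely many of these exceptional events occur. Letting $n\to\infty$ and then $T\to\infty$ gives $\Lambda_n\to0$.

*Necessity.* Let $\Lambda_n\to0$. Use Proposition 4 with singletons $\mathcal N$ for (i), and with the sets $\{n\mid n\ge n_1\}$ for (ii). It gives $V_n\to0$, and so $\Delta_n\to0$ by Proposition 3.

Let $p$ be a direction and $y_i=p'X_i$. From $\rho_{g^T}=\rho_g-\rho_{g\wedge T}$, Proposition 1(ii) and (3) we get

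$$\sum_jv_jy_{[j]}=\rho_{g^T}(\hat\mu_p)\le\Lambda_n+T\Delta_n+\tau_n(T).$$

As $g^T$ vanishes on $[1/2,1)$, we have $v_j=0$ unless $j-1<n/2$. For such $j$ more than half of the $y_i$ are at most $y_{[j]}$. Hence the negative part of $y_{[j]}$ satisfies

$$(y_{[j]})_-\le\frac2n\sum_i(-y_i)_+\le2E|p'X|+2\Delta_n .$$

Using the second part of (3) we conclude that

$$\sum_jv_j(y_{[j]})_+\le B_n:=\Lambda_n+(T+2)\Delta_n+3\tau_n(T).$$

Let the permutation $\sigma$ order the observations by decreasing norm. The last bound for $p$ and $-p$, with the rearrangement inequality, gives $\sum_jv_j|p'X_{\sigma(j)}|\le2B_n$ for all directions $p$. Thus $\|\sum_j\pm v_jX_{\sigma(j)}\|\le2B_n$ for every choice of signs. Averaging the squares over the signs yields $\sum_jv_j^2\|X\|_{[j]}^2\le4B_n^2$. This holds for all $\alpha$, so

$$S_n\le2B_n+TV_n .$$

Let $n\to\infty$ and then $T\to\infty$. □

The condition in (i) can be read off the distribution of the norm. Let $R_n(u)=\min\{t\ge0\mid P(\|X^{(n)}\|>t)\le u\}$. The following is proved in the Appendix.

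**Proposition 5 (Deterministic form).** *$S_n\to0$ in probability if and only if*

$$\sup_{\alpha\in I_n}\sum_{j=1}^nw_{n,j,\alpha}^2\,R_n(cj/n)^2\to0\qquad\text{for every }c\in(0,1].$$

## 5 Special weights and distributions

### Bounded weights

**Example 1.** Let $f_n$ be independent of $n$ and let $g_{n,\alpha}\le T$. Then **A2** and **A3** hold. Since $E\|X\|<\infty$,

$$S_n^2\le T^2V_n^2\le T^2\cdot\frac{\max_{i\le n}\|X_i\|}n\cdot\frac1n\sum_{i\le n}\|X_i\|\longrightarrow0\quad\text{a.s.}$$

So $\Lambda_n\to0$ a.s. Suppose also that $r_{n,\alpha}\to r_\alpha$ pointwise for a fixed $\alpha$. By convexity the densities converge a.e., hence in $L^1$, to the density $g_\alpha$ belonging to $r_\alpha$. The distance of $\mathrm D_{n,\alpha}$ from the region generated by $r_\alpha$ is at most $M\int|g_{n,\alpha}-g_\alpha|+T\theta(M)$ for every $M$, so it tends to zero. For $\mathbb H=\mathbb R^d$ this recovers Theorem 2 of Dyckerhoff and Mosler (2011).

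### Growing dimension

**Corollary 1 (Effective sample size).** *Assume **A2** and **A3**, and let $X^{(n)}\in\mathbb R^{d_n}$. Suppose there are $c,C>0$ such that $P(\|X^{(n)}\|^2\ge cd_n)\ge c$ and, almost surely, $\max_{i\le n}\|X_i^{(n)}\|^2\le Cd_n$ for all large $n$. Then the weak law and the strong law are both equivalent to*

$$d_n\sup_{\alpha\in I_n}\sum_{j=1}^nw_{n,j,\alpha}^2\longrightarrow0 .$$

**Proof:** Call the displayed quantity $t_n$. Almost surely $S_n^2\le Ct_n$ for large $n$. By (6), $S_n^2\ge c^2t_n/2$ with probability tending to one. Now apply Theorem 2. □

The dimension must thus be small compared with $1/\sum_jw_j^2$, the effective sample size of Kish (1965). For Gaussian data the term $(d\sum_jw_j^2)^{1/2}$ is familiar from the inequality of Chevet (1978). The corollary needs neither independent coordinates nor light tails.

**Example 2.** Let the data be as in Corollary 1. The zonoid and CECH\* regions of Dyckerhoff and Mosler (2011) have $g_{n,\alpha}\le1/\alpha$. Hence $1/n\le\sum_jw_j^2\le1/(n\alpha)$. Each of these regions is consistent if and only if $d_n=o(n)$. In that case the convergence is uniform on every interval $[\alpha_0,1]$ with $\alpha_0>0$.

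**Example 3.** Fix $\alpha\in(0,1)$ and let $r(t)=1-(1-t)^\alpha$, the proportional hazard transform of Wang (1995). The density $\alpha u^{\alpha-1}$ is unbounded. If the projections are bounded in $L^q$ for some $q>1/\alpha$, then **A2** and **A3** hold. The weight $w_j$ is of order $n^{-\alpha}j^{\alpha-1}$. For norms as in Corollary 1, the strong law therefore holds if and only if

$$d_n=\begin{cases}o(n)&\text{if }\alpha>1/2,\\ o(n/\log n)&\text{if }\alpha=1/2,\\ o(n^{2\alpha})&\text{if }\alpha<1/2.\end{cases}$$

### A single sequence in Hilbert space

**Corollary 2 (Series test).** *Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb H$, integrable and centered, and write $Q=Q_n$. Let one density $g$ be used for all $n$, with $\int_0^1Q(u^{1+\delta})g(u)\,du<\infty$ for some $\delta>0$. Put $\varphi(u)=\int_0^ug$. Then $\Lambda_n\to0$ a.s. if and only if*

$$\sum_{n=1}^\infty P\big(\varphi(1/n)\|X\|>\varepsilon\big)<\infty\qquad\text{for all }\varepsilon>0.$$

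**Proof:** By Theorem 2 it suffices to consider $S_n$. Since $S_n\ge\varphi(1/n)\|X_n\|$, necessity follows from the second Borel–Cantelli lemma.

For sufficiency fix $\varepsilon$, and let $N(x)$ be the number of integers $k\ge1$ with $\varphi(1/k)x>\varepsilon$. Then $EN(\|X\|)<\infty$. Choose $M$ with $E[N(\|X\|);\|X\|>M]<1$. Almost surely, for large $n$,

$$\sum_{i\le n}N(\|X_i\|)1\{\|X_i\|>M\}<n .$$

If $x=\|X\|_{[j]}>M$, this implies $N(x)<n/j$. So $\varphi(1/k)x\le\varepsilon$ for $k=\lceil n/j\rceil\le2n/j$. By concavity $w_j\le\varphi(j/n)/j\le2\varphi(1/k)/j$, and hence $w_jx\le2\varepsilon/j$. Therefore

$$S_n^2\le4\varepsilon^2\sum_jj^{-2}+M^2\sum_jw_j^2\le7\varepsilon^2+M^2\varphi(1/n).$$

As $\varphi(1/n)\to0$ and $\varepsilon$ is arbitrary, $S_n\to0$ a.s. □

For the weights of Example 3 the test reads $E\|X\|^{1/\alpha}<\infty$. This does not follow from the assumption on the projections. Indeed, take any integrable $\zeta\ge0$ and orthonormal vectors $e_i$. Given $\zeta$, let $X$ be uniform on $\{\pm\zeta e_i\mid i\le\lceil\exp\zeta\rceil\}$. Then $\|X\|=\zeta$, while $E|p'X|^q\le E\zeta^q\exp(-\zeta)<\infty$ for all $q\ge2$ and all directions $p$.

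### The margin in the tail condition

For a fixed distribution in $\mathbb R^d$, the theorem of van Zwet (1980) also admits the boundary case $1/q+1/s=1$ of condition (b) in Section 2. Assumption **A2** need not hold in that case. The last example shows that the criterion fails on this boundary, for every $q>2$, when the dimension grows. It also shows that $\delta$ in **A2** cannot be replaced by any sequence $\delta_n\to0$. It is built on the random coordinate vectors that serve as the usual counterexample in covariance estimation.

**Example 4.** Let $0<\gamma<1/2$, $q=1/\gamma$ and $s=1/(1-\gamma)$. Let $g$ be the density proportional to $u^{\gamma-1}/(2+\log(1/u))$. It is decreasing and lies in $L^s$. Its integral $\varphi$ is regularly varying at zero with index $\gamma$. Let $\delta_n\to0$. Enlarging $\delta_n$ only strengthens the tail condition, so we may assume $\delta_n\ge(\log n)^{-1/2}$. Let $X^{(n)}$ be uniform on $\{\pm a_ne_i\mid i\le d_n\}$, where $d_n=\lceil n^{1+\delta_n}\rceil$ and $a_n>0$ is chosen below.

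Let $N_n$ be the largest multiplicity of a value in the sample. The joint distribution function of multinomial counts is at most the product of its marginals (Mallows, 1968). For fixed $k$ and large $n$ this gives, with some $c_k>0$,

$$P(N_n<k)\le\exp\big(-c_kd_n(n/d_n)^k\big)\longrightarrow0 .$$

Also $P(N_n\ge\sqrt n)\le2d_n/\lceil\sqrt n\rceil!\to0$. So there are integers $k_n\to\infty$ with $P(k_n\le N_n\le\sqrt n)\to1$. Put $a_n=1/\varphi(k_n/n)$. By regular variation $\varepsilon_n:=a_n\varphi(1/n)\to0$. In particular $a_n=O(n^\gamma\log n)$, and

$$\sup_{\|p\|=1}E|p'X|^q\le a_n^q/d_n\longrightarrow0 .$$

Thus **A3** holds. Chebyshev's inequality gives $Q_n(u)\le a_n\min\{1,(ud_n)^{-1/2}\}$. Since $\gamma<1/2$, Karamata's theorem yields

$$\int_0^1Q_n(u^{1+\delta_n})g(u)\,du\le a_n\varphi(1/n)+a_n\int_{1/n}^1\frac{g(u)}{\sqrt{un}}\,du=O(\varepsilon_n),$$

$$S_n^2\le a_n^2\varphi(1/n)^2+\frac{a_n^2}n\int_{1/n}^1g(u)^2\,du=O(\varepsilon_n^2).$$

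So **A2** holds with $\delta_n$ in place of $\delta$, the population regions shrink to $\{0\}$, and $S_n\to0$.

Now let $p$ be the direction of a most frequent sample value. Then $N_n$ projections equal $a_n$, at most $N_n$ equal $-a_n$, and the others vanish. The $N_n$ smallest weights sum to at most $N_n/n$. With probability tending to one,

$$\rho_g(\hat\mu_p)\ge a_n\varphi(N_n/n)-a_nN_n/n\ge1-a_n/\sqrt n .$$

The right side tends to one, so even the weak law fails.

## 6 Conclusions

Under assumptions on one-dimensional projections, consistency of WMT regions has been shown to depend on a single L-statistic, formed from the squared weights and the squared norms. The criterion contains the known strong law for bounded weights. It gives the exact admissible growth of the dimension for observations of length about $\sqrt d$, and a series test in Hilbert space.

Two questions remain. Example 4 does not decide whether the criterion extends to the boundary $1/q+1/s=1$ when $1<q\le2$. And since the greedy step relies on orthogonality, Hausdorff distances defined by other norms would need a different argument.

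## References

Bartl, D. and Mendelson, S. (2022). Structure preservation via the Wasserstein distance. arXiv:2209.07058.

Bartl, D. and Mendelson, S. (2026). On the structure of marginals in high dimensions. arXiv:2603.17291.

Boedihardjo, M. T. (2024). Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666.

Chevet, S. (1978). Séries de variables aléatoires gaussiennes à valeurs dans $E\hat\otimes_\varepsilon F$. *Séminaire sur la Géométrie des Espaces de Banach 1977–1978*, exposé 19.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proceedings of the Royal Society A* **183**, 405–435.

DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics* **5**, 173–187.

Dyckerhoff, R. (2016). Convergence of depths and depth-trimmed regions. arXiv:1611.08721.

Dyckerhoff, R. and Mosler, K. (2011). Weighted-mean trimming of multivariate data. *Journal of Multivariate Analysis* **102**, 405–421.

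Dyckerhoff, R. and Mosler, K. (2012). Weighted-mean regions of a probability distribution. *Statistics and Probability Letters* **82**, 318–325.

Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning* **21**, 269–304.

Jogdeo, K. and Samuels, S. M. (1968). Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Annals of Mathematical Statistics* **39**, 1191–1195.

Kish, L. (1965). *Survey Sampling.* Wiley, New York.

Mallows, C. L. (1968). An inequality involving multinomial probabilities. *Biometrika* **55**, 422–424.

Mason, D. M. (1982). Some characterizations of strong laws for linear functions of order statistics. *Annals of Probability* **10**, 1051–1057.

Mendelson, S. and Paouris, G. (2014). On the singular values of random matrices. *Journal of the European Mathematical Society* **16**, 823–834.

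Mohri, M., Rostamizadeh, A. and Talwalkar, A. (2018). *Foundations of Machine Learning*, 2nd ed. MIT Press, Cambridge, MA.

Molchanov, I. and Turin, R. (2021). Convex bodies generated by sublinear expectations of random vectors. arXiv:2006.02186.

Norvaiša, R. (1994). Laws of large numbers for L-statistics. *Journal of Applied Mathematics and Stochastic Analysis* **7**, 125–143.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* **26**, 1443–1471.

Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *International Mathematics Research Notices* **2018**, 6254–6289.

van Zwet, W. R. (1980). A strong law for linear functions of order statistics. *Annals of Probability* **8**, 986–990.

Wang, S. (1995). Insurance pricing and increased limits ratemaking by proportional hazards transforms. *Insurance: Mathematics and Economics* **17**, 43–54.

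## Appendix

We use three standard facts; see Mohri et al. (2018), Theorem 3.3 with its proof, and Lemma 5.7. Let $\psi:\mathbb R\to\mathbb R$ be 1-Lipschitz and let $\epsilon_i$ be independent random signs. Put

$$U=\sup_{\|p\|=1}\int\psi\,d(\hat\mu_p-\mu_p),\qquad\hat R=E_\epsilon\sup_{\|p\|=1}\frac1n\sum_i\epsilon_i\psi(p'X_i).$$

- (Contraction) $\hat R\le n^{-1}E_\epsilon\|\sum_i\epsilon_iX_i\|\le V_n$.
- (Symmetrization) $EU\le2E\hat R$.
- (Concentration) If $\psi$ takes its values in an interval of length $B$, then $U\le2\hat R+3B\sqrt{\log(2/\beta)/(2n)}$ with probability at least $1-\beta$.

**Proof of Proposition 3:** Fix $M>0$. Let $y^M$ be the point of $[-M,M]$ nearest to $y$, and put $\psi_t(y)=(y^M-t)_+$. Then $|(y-t)_+-\psi_t(y)|\le(|y|-M)_+$.

For $t>M$ the function $\psi_t$ vanishes, and for $t<-M$ it differs from $\psi_{-M}$ by a constant. Moreover $\psi_t$ is 1-Lipschitz in $t$. Apply concentration and contraction to $\pm\psi_t$ at $n+1$ equidistant points $t$ of $[-M,M]$, with $\beta=n^{-2}/(2n+2)$. Outside an event of probability at most $n^{-2}$ this gives

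$$\Delta_n\le2V_n+\kappa_nM+\theta(M)+\hat\theta_n(M),\qquad\hat\theta_n(M)=\sup_{\|p\|=1}\frac1n\sum_i(|p'X_i|-M)_+,$$

where $\kappa_n\to0$ is deterministic. It remains to show that $\hat\theta_n(M)$ becomes small as $n\to\infty$ and then $M\to\infty$.

*Convergence in probability.* Put $\pi_n=nE\min\{\|X\|^2/n^2,1\}$. From $1-e^{-x}\ge\frac12\min\{x,1\}$ we get $Ee^{-V_n^2}\le e^{-\pi_n/2}$. So $V_n\to0$ in probability implies $\pi_n\to0$. Replace each $X_i$ by $X_i1\{\|X_i\|\le n\}$. This changes the sample with probability at most $\pi_n$. For the modified sample, symmetrization and contraction bound the expectation of $\hat\theta_n(M)$ by $\theta(M)+2\sqrt{\pi_n}$. Hence

$$\limsup_nP(\hat\theta_n(M)>\varepsilon)\le\theta(M)/\varepsilon ,$$

and **A1** applies.

*Almost sure convergence.* If $f_n$ does not depend on $n$, the ordinary strong law gives $\limsup_n\hat\theta_n(M)\le E(\|X\|-M)_+$ a.s., which is enough.

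Otherwise $Q_n(u)\le Cu^{-1/q}$ with $q>1$. Choose $\delta'\in(0,1]$ with $\vartheta=(1+\delta')/q<1$. Apply Theorem 1 with $\delta'$ and $a_j=n^{-1}1\{j\le k\}$, where $k$ is the number of indices with $|p'X_i|>M$. This is allowed because the theorem holds for all coefficients simultaneously. By the Borel–Cantelli lemma, almost surely for large $n$,

$$\hat\theta_n(M)\le C'V_n+\max_{0\le x\le1}\big(C'x^{1-\vartheta}-Mx\big),$$

where $C'$ depends on neither $n$ nor $M$. The maximum tends to zero as $M\to\infty$. □

**Proof of Proposition 5:** Represent $\|X\|_{[j]}$ as $R_n(U_{(j)})$, where $U_{(1)}\le\dots\le U_{(n)}$ are uniform order statistics. By Daniels (1945), $P(U_{(j)}\ge cj/n\text{ for all }j)=1-c$. As $R_n$ decreases and $c$ is arbitrary, the condition is sufficient.

Conversely, let $S_n\to0$ in probability and take any sequence $\alpha_n\in I_n$. Put

$$t_n=\sum_jw_j^2R_n(j/n)^2,\qquad W_n=\sum_jw_j^2R_n(j/n)^2\,1\{U_{(j)}\le j/n\}.$$

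Then $W_n\le\min\{t_n,S_n^2\}$. A binomial law with integer mean has that mean as its median (Jogdeo and Samuels, 1968), so $EW_n\ge t_n/2$. It follows that $P(S_n^2\ge t_n/4)\ge1/3$, and thus $t_n\to0$.

Let $k$ be a positive integer. With probability at least $1-e^{-1/k}$ we have $U_{(1)}\le1/(kn)$, and then $S_n\ge w_1R_n(1/(kn))$. So $w_1R_n(1/(kn))\to0$. Grouping the indices into the blocks $km\le j<k(m+1)$ gives

$$\sum_jw_j^2R_n\big(j/(kn)\big)^2\le k\,w_1^2R_n\big(1/(kn)\big)^2+k\,t_n\longrightarrow0 .$$

Since the sequence $\alpha_n$ was arbitrary, the condition holds for $c=1/k$. By monotonicity it holds for all $c\in(0,1]$. □
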